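# The Critical Server Learning Rate of Local-Global Updates Mixing under Adaptive Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning by local-global updates mixing (LG-Mix; Jiang et al., 2024) lets every client choose its own mixing ratio in every round. Its convergence theorem allows a server learning rate $\eta_g=O(1)$. We determine how far this condition can be relaxed for two-layer ReLU networks in the Neural Tangent Kernel (NTK) regime, with sufficiently small local steps. For $N$ clients and arbitrary ratios in $[0,1]$, the critical value is exactly $4N/(N-1)$. Below it, training converges linearly whenever the Gram matrix is positive definite. Above it, we construct data and a periodic ratio schedule on which training diverges exponentially, however small the local steps are. For every window $[a,b]$ of ratios we find the critical value up to an absolute constant. It is of order $\delta^{-2}$ for ratios within $\delta$ of $1/2$. We also show that the data can steer LG-Mix's own feature-trace rule. With initialization variance inverse to the width and no history averaging, that rule can multiply the loss by any prescribed factor, for every $\eta_g>4$ and enough clients.

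## 1 Introduction

Personalized federated learning (PFL) trains one model per client while using information from the other clients. In LG-Mix (Jiang et al., 2024), each client moves along a convex combination of its own update and the server's update. The distinctive feature of the method is that the mixing ratio depends on both the client and the round.

Jiang et al. prove linear convergence in the NTK regime when all clients share a ratio. Their Theorem 2 states an extension to client-specific ratios, with the same hypothesis $\eta_g=O(1)$ and without a separate proof. One might expect even this hypothesis to be unnecessary. In standard federated analyses, a large server learning rate $\eta_g$ is offset by a small local learning rate $\eta_l$. The step-size conditions in the proof of Jiang et al. likewise involve only $\eta_l$ and $\eta_l\eta_g$.

In this paper, we show that this trade is impossible under adaptive ratios. When ratios differ between clients, one client's progress can raise another client's loss by more than it lowers its own. When they also change over time, this gain can be repeated indefinitely. The instability survives in continuous time, so reducing $\eta_l$ does not remove it.

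Our main result gives the exact critical value $4N/(N-1)$ in the NTK regime. We then ask whether restricting the ratios to a narrow window removes the instability. It does not, even for two clients, and we determine the critical value for every window up to an absolute constant. Finally, we study the two ingredients of the LG-Mix implementation. Under small initialization, the trace rule without history averaging can itself produce the harmful schedules over any finite horizon. In the NTK regime, history averaging restores convergence for every $\eta_g$, provided the ratios stay bounded away from $1$.

## 2 Related Works

**Mixing Updates for Personalization.** The analysis of Jiang et al. (2024) builds on Du et al. (2019) and Huang et al. (2021). Even et al. (2022) combine the clients' gradients through a fixed symmetric matrix and interpret the result as gradient descent after a change of variables. Our Proposition 2 uses the same viewpoint. Labbi et al. (2026) analyze the mixing of local and averaged updates in linear stochastic approximation, with one constant ratio. Philippenko et al. (2025) prove convergence for collaboration weights adapted to gradient similarity. These works give sufficient conditions for convergence. We know of no published stability threshold for client-specific, time-varying update mixing.

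**Server Learning Rates.** Karimireddy et al. (2020) use server learning rates as large as the square root of the number of participating clients. Charles & Konečný (2020), Malinovsky et al. (2022) and Khaled et al. (2025) study the interplay of the two learning rates for a single shared model. Our obstruction depends on $\eta_g$ alone and needs at least two different models.

**Switched Systems.** Switching between stable linear systems can cause instability (Liberzon, 2003). With two time scales, this can happen even when the slow system is stable (Malloci et al., 2009; Chitour et al., 2022). Our worst case over time scales is a switched analogue of D-stability (Johnson, 1974). We use two classical tools, the Lie–Trotter formula and Tikhonov's theorem, alternating them as in sequential lamination of composites (Milton, 2002). Our contribution is the constructions, which use only the scalar ratios available to LG-Mix and match the convergence bounds.

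## 3 Updates Mixing as a Switched System

In this section, we recall the algorithm and its error dynamics. We then describe the principle behind our examples.

### 3.1 Updates and Mixing Ratios

There are $N\ge2$ clients. Client $c$ holds $n$ samples $(x_i,y_i)$, $i\in S_c$, with $\|x_i\|=1$. The model and the local loss are
$$f(w,x)=\frac1{\sqrt m}\sum_{r=1}^m o_r\,\phi(w_r^Tx),\qquad L_c(w)=\frac12\sum_{i\in S_c}(f(w,x_i)-y_i)^2,$$
where $\phi$ is the ReLU and the $o_r$ are fixed independent random signs. All personalized models $w_c$ and the global model $u$ share one initialization.

In round $t$, client $c$ takes $K$ gradient steps of size $\eta_l$, with total displacement $\Delta w_c$. The server forms $\Delta u=\frac{\eta_g}N\sum_c\Delta w_c$ and adds it to $u$. The clients set
$$w_c(t+1)=w_c(t)+\lambda_c(t)\Delta w_c+(1-\lambda_c(t))\Delta u.\tag{1}$$
As in Theorem 2 of Jiang et al., the ratios are arbitrary for now. We return to the trace rule in Section 5.

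### 3.2 Error Dynamics in the NTK Regime

For $w_r(0)\sim\mathcal N(0,I)$ and $m\to\infty$, the Gram matrix of all samples is $H_{ij}=k(x_i^Tx_j)$, where
$$k(s)=\frac{s(\pi-\arccos s)}{2\pi}=\frac s4+\frac{s\arcsin s}{2\pi}.\tag{2}$$
Let $\tilde H=\operatorname{diag}(H_1,\dots,H_N)$ be its block-diagonal part. Let $\Lambda$ be diagonal, with value $\lambda_c$ on $S_c$. The vector $\xi(t)$ of the clients' prediction errors on their own samples obeys
$$\xi(t+1)=\xi(t)-\eta_lM(\Lambda(t))\sum_{j<K}(I-\eta_l\tilde H)^j\xi(t),\qquad M(\Lambda)=\Lambda\tilde H+\frac{\eta_g}N(I-\Lambda)H.\tag{3}$$
By the *NTK regime* we mean recursion (3). With $h=\eta_lK$, one round multiplies $\xi$ by $I-hM(\Lambda)+O(h^2)$, uniformly in $K$ and $\Lambda$.

**Definition 1.** Fix $N$ and a window $0\le a<b\le1$.

- A value $\eta_g>0$ is *safe* if, for all inputs with $H\succ0$, there are $h_0,c_0>0$ such that $\|\xi(t+1)\|^2\le(1-c_0h)\|\xi(t)\|^2$ whenever $h\le h_0$ and the ratios lie in $[a,b]$.
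- It is *unstable* if there are linearly independent inputs with the following property. For all sufficiently small $h$, some periodic schedule with values in $(a,b)$ makes $\|\xi(t)\|$ grow exponentially for almost every $\xi(0)$.

Linearly independent inputs have $H\succ0$, so the two cases exclude each other.

### 3.3 Instability by Averaging and Elimination

Call a set $\mathcal T$ of square matrices *destabilizable* if there are a positive diagonal matrix $D$, matrices $T_1,\dots,T_J\in\mathcal T$ and times $\tau_j>0$ such that $\prod_je^{-\tau_jDT_j}$ has spectral radius above $1$. In our examples, the data supply $D$ and the schedule supplies the $T_j$.

To *eliminate* a variable from a matrix, set its row equal to zero, solve for the variable, and substitute into the other rows. The result is the Schur complement, and the diagonal entry used is the *pivot*.

**Proposition 1.** *Each of the following implies that $\mathcal T$ is destabilizable.*

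1. *Some matrix in $\mathcal T$ has negative determinant.*
2. *The convex hull of $\mathcal T$ is destabilizable.*
3. *Eliminating the same variable from all matrices in $\mathcal T$, with positive pivots, gives a destabilizable set.*

*Proof Sketch:* Fast switching realizes a convex combination, and a large entry of $D$ realizes an elimination. The full proof is in Appendix C.1.

Averaging and elimination do not commute. Our examples exploit this to reach a negative determinant.

## 4 Convergence Analysis

We first give the exact critical value for windows starting at zero.

**Theorem 1.** *Let $N\ge2$ and $0<b\le1$. For the window $[0,b]$, the server learning rate is*
$$\text{safe if }\ \eta_g<\frac{4N}{b(N-1)},\qquad\text{unstable if }\ \eta_g>\frac{4N}{b(N-1)}.$$
*The unstable example uses $32$ samples per client.*

For a general window, define
$$\gamma_*(a,b)=\frac{4(1-\sqrt{ab})}{(\sqrt b-\sqrt a)^2}.$$

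**Theorem 2.** *Let $N\ge2$ and $0\le a<b\le1$.*

1. *Every $\eta_g<\gamma_*$ is safe. More precisely, for $H\succ0$ and sufficiently small $h$,*
$$\|\xi(t+1)\|^2\le\|\xi(t)\|^2-h\Big(1-\sqrt{\tfrac{\eta_g}{\gamma_*}}\Big)\Big[\frac{\eta_g(1-\sqrt{ab})}Ns_{\min}^{(H)}\|\xi(t)\|^2+\sum_c\lambda_c(t)s_{\min}^{(H_c)}\|\xi_c(t)\|^2\Big].$$
2. *If $\eta_g>\gamma_*$, then $\eta_g$ is not safe for any sufficiently large $N$.*
3. *Every $\eta_g\ge C\gamma_*$ is unstable, where $C$ is an absolute constant. Our proof gives $C=25000$.*

In the unstable examples of both theorems, one group of clients keeps a constant ratio and the other switches between two values. The examples carry over to finite networks.

**Corollary 1.** *Take the inputs, step sizes and schedule of an unstable example, any labels, and any $R,\epsilon>0$. There is a round $T$ such that, for all sufficiently large widths $m$ and $w_r(0)\sim\mathcal N(0,I)$, the network trained by (1) satisfies $\|\xi(T)\|>R\|\xi(0)\|$ with probability at least $1-\epsilon$.*

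The proofs are in Appendices B and C.

**Discussion on the result.** Theorem 2 of Jiang et al. asserts that the loss decreases in every round. By Corollary 1, this fails for $\eta_g=5$ and $N=6$, at arbitrarily large width and arbitrarily small $\eta_l$. For a statement uniform in $N$, their hypothesis $\eta_g=O(1)$ must therefore be read as $\eta_g\le4$. In the NTK regime that restriction suffices for linear convergence.

Plain averaging, $\eta_g=1$, is safe. The scaling $\eta_g=\sqrt N$ is unstable on $[0,1]$ for $N\ge18$. For the window $[\frac12-\delta,\frac12+\delta]$ we have $\gamma_*\sim\delta^{-2}$. Thus a large server learning rate tolerates ratio fluctuations of order $\eta_g^{-1/2}$, and no more in the worst case.

## 5 Analytical Studies

We now examine (a) the rule that computes the ratios and (b) the effect of averaging them over time.

**The trace rule.** Equation (6) of Jiang et al., evaluated at the start of each round, is
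$$\lambda_c(t)=\frac{\operatorname{tr}\Sigma_c(w_c(t))}{\operatorname{tr}\Sigma_c(w_c(t))+\operatorname{tr}\Sigma_c(u(t))},\qquad\operatorname{tr}\Sigma_c(w)=\sum_{i\in S_c}\sum_r\phi(w_r^Tx_i)^2.\tag{4}$$
With unit-variance initialization, this tends to $1/2$ in any fixed round as $m\to\infty$. We therefore use a smaller initialization, under which the rule does adapt. Write $L(t)=\sum_cL_c(w_c(t))$.

**Theorem 3.** *Let $N\ge5$, $R>1$ and $\eta_g>4N/(N-4)$. Run (1) with rule (4), no history averaging, and $w_r(0)\sim\mathcal N(0,I/m)$. There is a data set, independent of $m$, such that for all sufficiently small $h$ there are rounds $t_1<t_2$ with*
$$\Pr\big[L(t_2)>R\,L(t_1)\big]\to1\qquad(m\to\infty).$$
*If $\eta_g>8N/(N-4)$, one can take $t_1=0$.*

In the proof (Appendix D), one client acts as a clock. It moves the global model so that rule (4) reproduces the schedule of Theorem 1. The limiting constant $4$ is the natural one: in continuous time, with differentiable losses and $\eta_g\le4$, no choice of ratios can increase the total loss (Appendix B.1).

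**History averaging.** Jiang et al. also replace each ratio by its running average, and report empirical gains. The next result gives a reason for this step.

**Proposition 2.** *Consider the NTK regime with $H\succ0$, any $\eta_g>0$, ratios in $[0,b]$ with $b<1$, and sufficiently small $h$. Then $\xi(t)\to0$ exponentially in each of two cases:*

1. *all clients share a ratio in each round;*
2. *$\max_c|\lambda_c(t+1)-\lambda_c(t)|\to0$.*

Running averages satisfy the second condition. For such ratios, divergence therefore needs persistent variation both across clients and over time.

## 6 Conclusion

We determined how large the server learning rate of local-global updates mixing can be under arbitrary ratios in the NTK regime. The critical value is exact for windows $[0,b]$ and is known up to an absolute constant for all windows. When $a>0$, we have the exact many-client threshold for monotone decrease, but not the exact constant for divergence. We also leave open the boundary case of Theorem 1. Our examples use widely separated curvatures, and it would be useful to know how the critical value improves under a bound on the condition number.

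## Appendix A Notation

| Notation | Description |
|---|---|
| $\gamma=\eta_g$, $h=\eta_lK$ | server learning rate, total local step |
| $t$, $\tau$ | round, continuous time |
| $\mathbb E_c$ | average over clients |
| $g_c$, $\bar g=\mathbb E_cg_c$ | local gradient, mean gradient |
| $s_{\min}^{(H)}$ | smallest eigenvalue of $H$ |
| $e_k$ | standard basis vectors |

## Appendix B Convergence

### B.1 The Descent Inequality

Write $H_{ij}=\langle\varphi_i,\varphi_j\rangle$ and $g_c=\sum_{i\in S_c}\xi_i\varphi_i$. Then $\xi^TM(\Lambda)\xi=NQ$, where
$$Q=X+\gamma\,\mathbb E_c(1-\lambda_c)\langle g_c,\bar g\rangle,\qquad X=\mathbb E_c\lambda_c\|g_c\|^2 .$$
By (3),
$$\|\xi(t+1)\|^2=\|\xi(t)\|^2-2hNQ+O(h^2)\|\xi(t)\|^2.\tag{5}$$
By compactness, $\gamma$ is safe if $Q>0$ for all $\xi\ne0$ and all admissible ratios. Note that $\|\bar g\|^2=\xi^TH\xi/N^2>0$.

**Proof of Theorem 1, safe part.** Since $Q$ is affine in the ratios, we may assume that $j$ of them equal $b$ and the rest equal $0$. If $j=N$, then $Q=X+\gamma(1-b)\|\bar g\|^2>0$. If $j\le N-1$, the Cauchy–Schwarz inequality gives
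$$Q\ge X+\gamma\|\bar g\|^2-\gamma\sqrt{bj/N}\,\sqrt X\,\|\bar g\|.$$
This is positive because $\gamma bj/N<4$. □

The same argument gives $Q\ge0$ for arbitrary vectors $g_c$ and ratios in $[0,1]$ when $\gamma\le4$. For differentiable losses, the continuous-time version of (1) has $\frac d{d\tau}\sum_cL_c=-NQ$. This proves the remark after Theorem 3.

### B.2 Proof of Theorem 2, Parts 1 and 2

**Part 1.** Put $Y=\gamma(1-\sqrt{ab})\|\bar g\|^2$, so that
$$Q=X+Y+\gamma\,\mathbb E_c(\sqrt{ab}-\lambda_c)\langle g_c,\bar g\rangle.\tag{6}$$
On $[a,b]$ we have $|\sqrt{ab}-\lambda|\le(\sqrt b-\sqrt a)\sqrt\lambda$, since squaring turns this into $(\lambda-a)(\lambda-b)\le0$. Hence the last term of (6) has absolute value at most
$$\gamma(\sqrt b-\sqrt a)\sqrt X\,\|\bar g\|=2\sqrt{\gamma/\gamma_*}\,\sqrt{XY}.$$
Therefore $Q\ge(1-\sqrt{\gamma/\gamma_*})(X+Y)>0$. For small $h$, the error term in (5) is at most $hNQ$. Bounding $X$ and $Y$ below by the smallest eigenvalues gives the claim.

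**Part 2.** For $a=0$ this follows from Theorem 1, so let $a>0$. Give a fraction $p$ of the clients the ratio $b$ and the others the ratio $a$. Take the scalars
$$g_c=\tfrac{\gamma_*}2\big(1-\sqrt{ab}/\lambda_c\big).$$
Their mean is negative at $p=0$ and equals $2(1-\sqrt{ab})/(b-\sqrt{ab})\ge2$ at $p=1$. Choose $p$ with $\bar g=1$.

At $\gamma=\gamma_*$, the three terms of (6) equal $X$, $X$ and $-2X$, so $Q=0$. As $Q$ is affine in $\gamma$ and positive at $\gamma=0$, it is negative for $\gamma>\gamma_*$. It stays negative when $p$ is rounded to a multiple of $1/N$ with $N$ large.

Now give every client the same single input and set $\xi_c=g_c$. Then $\xi^TM\xi<0$, and this persists after a small perturbation to linearly independent inputs. By (5), the loss increases for all small $h$. □

### B.3 Proof of Proposition 2

Let $W=(I-\Lambda)^{-1}$, so $I\preceq W\preceq I/(1-b)$. The matrix $WM(\Lambda)=W\Lambda\tilde H+\frac\gamma NH$ is symmetric and is at least $\frac\gamma Ns_{\min}^{(H)}I$. For small $h$, a round with ratios $\Lambda$ therefore multiplies $\xi^TW\xi$ by at most $1-c_0h$, with $c_0>0$ independent of $\Lambda$.

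In case 1, $W$ is scalar, so $\|\xi\|^2$ itself contracts. In case 2, replacing $W(t)$ by $W(t+1)$ costs a factor $1+o(1)$, which the contraction eventually dominates. □

## Appendix C Divergence

### C.1 Proof of Proposition 1

We use the following form of Tikhonov's theorem (see Lobry et al., 1998).

**Fact (Tikhonov).** *Consider $\dot x=F(x,y,\epsilon)$, $\epsilon\dot y=G(x,y,\epsilon)$ with fixed initial values, where $F,G$ are continuous, and smooth in $(x,y)$. Suppose that for each $x$, the system $y'=G(x,y,0)$ has a globally asymptotically stable equilibrium $y_*(x)$, smooth in $x$, with Hurwitz Jacobian. Suppose that $\dot x=F(x,y_*(x),0)$ has a solution $x_0$ on $[0,\tau_0]$. Then, as $\epsilon\downarrow0$, $x\to x_0$ uniformly on $[0,\tau_0]$, and $y\to y_*(x_0)$ uniformly on compact subsets of $(0,\tau_0]$.*

For part 1, a real matrix with negative determinant has a negative real eigenvalue, so $D=I$ works.

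For part 2, the Lie–Trotter formula approximates the exponential of a convex combination by products of exponentials of its terms. The spectral radius is continuous.

For part 3, write $T=\begin{pmatrix}t_{11}&t_{12}\\t_{21}&T_{22}\end{pmatrix}$ and $S=T_{22}-t_{21}t_{12}/t_{11}$. By the Fact, for $\tau>0$,
$$\exp\big(-\tau\operatorname{diag}(\epsilon^{-1},D)\,T\big)\to\begin{pmatrix}0&-t_{12}e^{-\tau DS}/t_{11}\\0&e^{-\tau DS}\end{pmatrix}.$$
A product of such limits has zero first column and lower right block $\prod_je^{-\tau_jDS_j}$. Continuity of the spectral radius finishes the proof. □

### C.2 Useful Lemmas

We build the examples for quadratic losses $\frac12(\theta-\theta_c^*)^TA_c(\theta-\theta_c^*)$ with $A_c\succeq0$. In continuous time, (1) becomes
$$\dot\theta_c=-\lambda_cg_c-\gamma(1-\lambda_c)\bar g,\qquad g_c=A_c(\theta_c-\theta_c^*).\tag{7}$$
Call (7) *explosive* if, for a periodic piecewise constant schedule, some solution has $\limsup_{\tau\to\infty}\tau^{-1}\log\max_c\|g_c(\tau)\|>0$.

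The first lemma turns quadratic examples into ReLU examples. It uses the well-known fact, visible in (2), that the odd part of the ReLU kernel is linear.

**Lemma 1.** *If (7) is explosive on $\mathbb R^{d-1}$ with ratios in $[a,b]$, then $\gamma$ is unstable for $[a,b]$, with $n=2^d$ samples per client.*

*Proof.* Add one coordinate and extend each $A_c$ by a diagonal entry so that all have the same trace $\mathsf T>0$. Set all models and targets to zero in this coordinate, where they remain zero.

Let $A_c=\sum_j\alpha_jq_jq_j^T$ be a spectral decomposition. Give client $c$ the $n=2^d$ unit inputs $\sum_j\pm\sqrt{\alpha_j/\mathsf T}\,q_j$. They come in antipodal pairs and satisfy
$$\sum_{i\in S_c}x_ix_i^T=\frac n{\mathsf T}A_c.\tag{8}$$
Put $\xi_i=x_i^T(\theta_c-\theta_c^*)$ for $i\in S_c$. The even part of (2) cancels on antipodal pairs, so
$$\sum_{j\in S_{c'}}k(x_i^Tx_j)\,\xi_j=\frac n{4\mathsf T}x_i^Tg_{c'}.$$
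Thus, after rescaling time, solutions of (7) give solutions of $\dot\xi=-M(\Lambda)\xi$. By (8), $\|\xi\|$ is at least a constant times $\max_c\|g_c\|$. So the one-period map $\prod_je^{-\tau_jM(\Lambda_j)}$ has spectral radius above $1$.

By continuity, this remains true when we move the ratios slightly into $(a,b)$ and perturb the inputs, in a larger space, to linearly independent unit vectors. Finally, hold $\Lambda_j$ for $\lfloor\tau_j/h\rfloor$ rounds. As $h\to0$, the one-period map of (3) converges to the one above. For small $h$ it has spectral radius above $1$, and $\xi(t)$ grows exponentially for every $\xi(0)$ outside a proper subspace. □

The second lemma reduces (7) to Proposition 1. Let group $\mathsf A$ contain a fraction $p>0$ of the clients, with a common loss and a varying ratio $\lambda$. Let group $\mathsf B$ contain a fraction $p'>0$, with a common loss and a constant ratio $\lambda_0<1$. Any other clients have zero loss. Define
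$$\psi=\frac{\gamma p'(1-\lambda_0)}{\lambda_0+\gamma p'(1-\lambda_0)},\qquad\ell=\lambda+\gamma p(1-\psi)(1-\lambda),\qquad\mu=\gamma p\psi(1-\lambda).\tag{9}$$
A *frame* is a finite list of vectors $v_i$, each assigned to $\mathsf A$ or $\mathsf B$, in which the $\mathsf A$-vectors are orthonormal. For a coefficient vector $\omega$, put $F=\sum_i\omega_iv_i$ and define the matrix $T_\lambda$ by
$$(T_\lambda\omega)_i=\begin{cases}\ell\,\omega_i+\mu\,v_i^TF,&i\in\mathsf A,\\v_i^TF,&i\in\mathsf B.\end{cases}\tag{10}$$

**Lemma 2.** *If $\{T_{\lambda_1},T_{\lambda_2}\}$ is destabilizable, then (7) is explosive for suitable losses, with group $\mathsf A$ switching between $\lambda_1$ and $\lambda_2$.*

*Proof.* Put $U=g_{\mathsf A}$ and $V=\frac{p'}{p\psi}g_{\mathsf B}$, so that $\bar g=p(U+\psi V)$. Substituting in (7) gives
$$\dot U=-A_{\mathsf A}\big(\ell U+\mu(U+V)\big),\qquad\dot V=-c_1A_{\mathsf B}(U+V),\tag{11}$$
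with $c_1=\gamma p'(1-\lambda_0)/\psi>0$. Let $D$ be a destabilizing diagonal matrix. Choose
$$A_{\mathsf A}=\sum_{i\in\mathsf A}D_iv_iv_i^T,\qquad c_1A_{\mathsf B}=\sum_{i\in\mathsf B}D_iv_iv_i^T.$$
Take an exponentially growing solution of $\dot\omega=-DT_{\lambda(\tau)}\omega$, and set $U=\sum_{\mathsf A}\omega_iv_i$ and $V=\sum_{\mathsf B}\omega_iv_i$. These solve (11), because $\omega_i=v_i^TU$ for $i\in\mathsf A$. They lie in the ranges of $A_{\mathsf A}$ and $A_{\mathsf B}$, so they come from a solution of (7). By (10), $\|\dot\omega\|=O(\|U\|+\|V\|)$. Hence $(U,V)$ also has a positive exponential growth rate. □

### C.3 Proof of Theorem 1, Unstable Part

Take $\lambda_0=0$ and put $\beta=\gamma p$. We show that (7) is explosive on $\mathbb R^4$ whenever $\beta b>4$. The theorem then follows from Lemma 1 with $p=(N-1)/N$.

By (9), the ratio $0$ gives $(\ell,\mu)=(0,\beta)$. The ratio $b$ gives $(\ell,\mu)=(b,\mu_b)$, where $\mu_b=\beta(1-b)$. Consider the quadratic form
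$$q(\pi)=\beta\pi_1^2-(\beta+\mu_b)\rho\,\pi_1\pi_2+(b+\mu_b)\pi_2^2 .$$
At $\rho=1$ its discriminant is $(\beta b)^2-4\beta b>0$. Fix $\rho\in(0,1)$ for which $q$ is still indefinite, and unit vectors $v,v'\in\mathbb R^2$ with $v^Tv'=\rho$. They are linearly independent, so some unit vector $\nu$ makes $\pi=(v^T\nu,\,v'^T\nu)$ satisfy $q(\pi)<0$. Let $\nu_\perp$ be a unit vector orthogonal to $\nu$.

**The frame.** We work in $\mathbb R^2\oplus\mathbb R^2$. The $\mathsf B$-vectors are $e_3$, $e_4$ and $(v',0)$. The two $\mathsf A$-vectors have first components $\epsilon\nu_\perp$ and $\sqrt{1-\epsilon^2}\,v$. The Gram matrix $G$ of these components has trace $1$, so $G\preceq I$. Taking the columns of $(I-G)^{1/2}$ as second components makes the $\mathsf A$-vectors orthonormal.

**Elimination.** First eliminate the coefficients of $e_3$ and $e_4$, with pivots $1$. This replaces each remaining vector in (10) by its first component.

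Next eliminate the coefficient of $\epsilon\nu_\perp$, with pivot $\ell+\mu\epsilon^2>0$. This replaces each remaining inner product $v_i^Tv_j$ by
$$v_i^T\Big(I-\frac{\mu\epsilon^2}{\ell+\mu\epsilon^2}\,\nu_\perp\nu_\perp^T\Big)v_j .$$
The fraction equals $1$ for the ratio $0$, and tends to $0$ as $\epsilon\to0$ for the ratio $b$. The two resulting matrices therefore tend to
$$Z_0=\begin{pmatrix}\beta&0\\0&1\end{pmatrix}\pi\pi^T,\qquad Z_b=\begin{pmatrix}b+\mu_b&\mu_b\rho\\\rho&1\end{pmatrix}.$$

**Averaging.** Since $Z_0$ has rank one, $\det(Z_b+sZ_0)=\det Z_b+s\,q(\pi)$. This is negative for large $s$. So for small $\epsilon$, a convex combination of the two matrices has negative determinant. Proposition 1 and Lemma 2 finish the proof. □

### C.4 Proof of Theorem 2, Part 3

The preceding example relies on a ratio near zero. For a general window we use a long chain of time scales, each of which amplifies the effect of the previous one.

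**Lemma 3.** *Let $0<\delta\le\frac12$ and $0<\sigma\le\delta/100$. Suppose $\mu_1=1$, $\mu_2=1-\delta$, $\ell_1,\ell_2\in[2\sigma^2,4\sigma^2]$ and $\ell_1/\mu_1\ne\ell_2/\mu_2$. Then, for some frame, the two matrices (10) with parameters $(\ell_j,\mu_j)$ form a destabilizable set.*

*Proof.* **The frame.** A length $J\ge1$ and a sign $\varsigma$ will be chosen at the end. In this proof, $x_k,y_k,\zeta$ denote scalar coefficients.

| Vector | Group | Coefficient | Row of (10) |
|---|---|---|---|
| $e_k$, $0\le k\le J$ | $\mathsf A$ | $x_k$ | $\ell x_k+\mu F_k$ |
| $e_{-1}+e_0+e_1$ | $\mathsf B$ | $y_0$ | $F_{-1}+F_0+F_1$ |
| $e_k+\sigma e_{k+1}$, $1\le k\le J$ | $\mathsf B$ | $y_k$ | $F_k+\sigma F_{k+1}$ |
| $e_0+\varsigma e_{J+1}$ | $\mathsf B$ | $\zeta$ | $F_0+\varsigma F_{J+1}$ |

Put $f_k=x_k+y_k$ for $1\le k\le J$, and $f_{J+1}=\varsigma\zeta$. The coordinates of $F$ are
$$F_{-1}=y_0,\quad F_0=x_0+y_0+\zeta,\quad F_1=f_1+y_0,\quad F_k=f_k+\sigma y_{k-1}\ \ (2\le k\le J+1).$$
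For $1\le k\le J+1$, a *level-$k$ matrix* with parameters $(\ell,\mu,z,s,\alpha,\varrho)$ acts on $(x_k,y_k,\dots,x_J,y_J,\zeta)$. Its rows are those of the table, with the replacements
$$F_k=zf_k+s\zeta,\qquad F_0=\alpha f_k+\varrho\zeta .$$

**First level.** Let $\kappa=\ell/(\ell+\mu)$. Eliminating $x_0$, with pivot $\ell+\mu$, gives $F_0=\kappa(y_0+\zeta)$. Eliminating $y_0$, with pivot $2+\kappa$, gives $y_0=-(f_1+\kappa\zeta)/(2+\kappa)$. We obtain a level-1 matrix with
$$z=\frac{1+\kappa}{2+\kappa}\in[\tfrac12,1],\qquad s=\alpha=-\frac\kappa{2+\kappa},\qquad\varrho=\frac{2\kappa}{2+\kappa}.$$
Call the two resulting matrices $T_1^1$ and $T_1^2$. Their values of $s/z$ differ, because $\ell_1/\mu_1\neq\ell_2/\mu_2$.

**One step.** Take two level-$k$ matrices, $k\le J$, with primed and double-primed parameters. Assume that both have $z\in[\frac12,1]$, $\ell\in[2\sigma^2,4\sigma^2]$ and $\mu\in[1-\delta,1]$. Average them with equal weights, and write $\langle\cdot\rangle$ for this average.

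The row of $x_k$ has pivot $E=\langle\ell\rangle+\langle\mu z\rangle>0$. Setting it to zero gives $Ef_k=\langle\ell\rangle y_k-\langle\mu s\rangle\zeta$. The row of $y_k$, which is $\langle z\rangle f_k+\langle s\rangle\zeta+\sigma F_{k+1}$, then becomes
$$(\hat z+\sigma^2)y_k+\hat s\zeta+\sigma f_{k+1},\qquad\hat z=\frac{\langle z\rangle\langle\ell\rangle}E,\quad\hat s=\langle s\rangle-\frac{\langle z\rangle\langle\mu s\rangle}E .$$
Its pivot is positive. Eliminating $y_k$ gives a level-$(k+1)$ matrix with $\ell^+=\langle\ell\rangle$, $\mu^+=\langle\mu\rangle$ and
$$z^+=\frac{\hat z}{\hat z+\sigma^2},\quad s^+=\frac{-\sigma\hat s}{\hat z+\sigma^2},\quad\alpha^+=-\frac{\sigma z^+\langle\alpha\rangle}{\langle z\rangle},\quad\varrho^+=\langle\varrho\rangle-\frac{\langle\alpha\rangle(\langle s\rangle+\sigma s^+)}{\langle z\rangle}.\tag{12}$$
The last two formulas use $\langle z\rangle f_k=-\langle s\rangle\zeta-\sigma F_{k+1}$. The range of $z$ is preserved, since
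$$1\le\frac1{z^+}=1+\frac{\sigma^2}{\langle z\rangle}+\frac{\sigma^2\langle\mu z\rangle}{\langle z\rangle\langle\ell\rangle}\le1+2\sigma^2+\frac12\le2 .$$

At level $k$, define $\chi=s/(z(-\sigma)^k)$. We have $s^+/z^+=-\sigma\hat s/\hat z$ and
$$\langle s\rangle\langle\mu z\rangle-\langle z\rangle\langle\mu s\rangle=\tfrac14(\mu''-\mu')(s'z''-s''z').$$
Together these give the key identity
$$\chi^+-\chi''=\Big[\frac{z'}{z'+z''}+\frac{z'z''}{z'+z''}\cdot\frac{\mu''-\mu'}{2\langle\ell\rangle}\Big](\chi'-\chi'').\tag{13}$$
If $|\mu''-\mu'|\ge\delta/2$, the bracket has absolute value at least $\delta/(64\sigma^2)-1$.

**The chain.** For $j=1,2$, obtain $T_{k+1}^j$ by applying the step to two copies of $T_k^j$. By (13), these sequences have constant values $\chi^1\ne\chi^2$. In particular, their parameters $s$ tend to zero.

Let $j(k)=2$ for odd $k$ and $j(k)=1$ for even $k$. Set $T_1^*=T_1^1$, and obtain $T_{k+1}^*$ by applying the step to $T_k^*$ and $T_k^{j(k)}$. None of the parameters depends on $J$ or $\varsigma$, so they are defined for all $k$.

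We have $|\mu_k^*-\mu_{j(k)}|\ge\delta/2$ for all $k$. This is clear for $k=1$. For $k>1$, it holds because $\mu_k^*$ lies within $\delta/2$ of the opposite endpoint $\mu_{j(k-1)}$.

Put $d_k=|\chi_k^*-\chi^{j(k)}|$, so that $d_1=|\chi^1-\chi^2|>0$. By (13) and induction, $d_k\ge d_1$ and
$$d_{k+1}\ge\Big(\frac\delta{64\sigma^2}-1\Big)d_k-d_1\ge\Big(\frac\delta{64\sigma^2}-2\Big)d_k\ge\frac3{2\sigma}\,d_k .$$
Hence $|s_k^*|\ge\frac12\sigma^k(d_k-\max_j|\chi^j|)\to\infty$.

**Last level.** Let $\mathsf S_k$ be the largest $|s|$ among the three sequences up to level $k$. Then $\mathsf S_k\uparrow\infty$, and $\mathsf S_k=|s_k^*|$ for infinitely many $k$. By (12), all three level-$k$ matrices satisfy
$$|\alpha|\le(2\sigma)^{k-1},\qquad|\varrho|\le1+4\sum_{i=1}^{k-1}(2\sigma)^{i-1}\mathsf S_{i+1}=o(\mathsf S_k),$$
where the last step is dominated convergence.

A level-$(J+1)$ matrix is the scalar $\varrho+z+\varsigma(\alpha+s)$. Choose a large $J$ with $\mathsf S_{J+1}=|s_{J+1}^*|$, and let $\varsigma=-\operatorname{sign}s_{J+1}^*$. Then $T_{J+1}^*<0$. Applying Proposition 1 backwards through the levels proves the lemma. □

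**Choice of parameters.** Take
$$\lambda_0=\lambda_1=\frac{2a+b}3,\qquad\lambda_2=\frac{a+2b}3,\qquad p=\frac{\lfloor N/2\rfloor}N,\qquad p'=1-p .$$
Then $pp'\ge2/9$, $\lambda_2\le2\lambda_1$ and $1-\lambda_1\le2(1-\lambda_2)$. By (9), the two values of $\ell$ are within a factor $2$ of each other, and $\ell/\mu$ is strictly increasing in $\lambda$. Also $\mu(\lambda_2)/\mu(\lambda_1)=1-\delta$, where $\delta=(\lambda_2-\lambda_1)/(1-\lambda_1)\le\frac12$.

Since $(\sqrt a+\sqrt b)^2\ge3\lambda_1$ and $1-\sqrt{ab}\ge1-\frac{a+b}2\ge\frac34(1-\lambda_1)$,
$$\gamma_*=\frac{4(1-\sqrt{ab})(\sqrt a+\sqrt b)^2}{9(\lambda_2-\lambda_1)^2}\ge\frac{\lambda_1}{(1-\lambda_1)\delta^2}.$$
So $\gamma\ge25000\gamma_*$ implies $\vartheta:=\lambda_1/(\gamma(1-\lambda_1))\le\delta^2/25000$. By (9),
$$\frac{\ell(\lambda_1)}{\mu(\lambda_1)}=\frac{\vartheta(1+\vartheta)}{pp'}\le5\vartheta\le\frac{\delta^2}{5000}.$$
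Divide the $\mathsf A$-rows of (10) by $\mu(\lambda_1)$, which can be absorbed in $D$. Let $2\sigma^2$ be the smaller of the two rescaled values of $\ell$. Then $\sigma\le\delta/100$, and Lemmas 3, 2 and 1 apply in turn. □

### C.5 Proof of Corollary 1

Fix a number of rounds. By induction over the steps, the errors are bounded in probability and every neuron moves by $O_P(m^{-1/2})$. So only a fraction $o_P(1)$ of the neurons changes activation on any sample, and their contribution to the change of any prediction is $o_P(1)$. The empirical Gram matrix tends to $H$. Hence the errors follow (3) up to $o_P(1)$.

By the central limit theorem, $\xi(0)$ tends in law to a Gaussian vector with covariance $\mathbb E[\phi(w^Tx_i)\phi(w^Tx_j)]$, $w\sim\mathcal N(0,I)$. This covariance is nonsingular because the inputs are linearly independent. From this Gaussian vector, (3) diverges almost surely. Choose $T$ so that its growth factor exceeds $R$ with probability above $1-\epsilon$, and let $m\to\infty$. □

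## Appendix D The Trace Rule

### D.1 Reduction to Quadratic Losses

Consider (7) together with
$$\dot\theta_u=-\gamma\bar g,\qquad\lambda_c=\frac{1+\theta_c^TA_c\theta_c}{2+\theta_c^TA_c\theta_c+\theta_u^TA_c\theta_u},\qquad\theta_c(0)=\theta_u(0)=0.\tag{14}$$
Let $\mathcal L(\tau)$ be the total quadratic loss.

**Lemma 4.** *If $\mathcal L(\tau_2)>R\,\mathcal L(\tau_1)$ for some $0\le\tau_1<\tau_2$, then the conclusion of Theorem 3 holds, with $t_1=0$ if $\tau_1=0$.*

*Proof.* Use the unperturbed antipodal inputs satisfying (8), with labels $y_i=\frac12\sqrt{\mathsf T}\,x_i^T\theta_c^*$. Put $\hat w_r=\sqrt m\,w_r$, so that $\hat w_r(0)\sim\mathcal N(0,I)$ and $f=\frac1m\sum_ro_r\phi(\hat w_r^Tx)$. A local step changes $\hat w_r$ by
$$-\eta_l\,o_r\sum_{i\in S_c}\xi_ix_i\,\mathbb 1\{\hat w_r^Tx_i\ge0\}.\tag{15}$$
Compare the network with (1) run on the quadratic losses, with local rate $\eta_ln/(4\mathsf T)$ and the ratios in (14). We claim that at every fixed step, each network model and its quadratic counterpart $\theta$ satisfy
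$$\frac1m\sum_r\big\|\hat w_r-\hat w_r(0)-o_r\sqrt{\mathsf T}\,\theta\big\|^2\to0\quad\text{in probability}.$$

Assume this at some step. For a standard normal $Z$ and an independent random sign $o$, symmetry gives $\mathbb E[o\,\phi(Z+os)]=s/2$ and $\mathbb E[\phi(Z+os)^2]=(1+s^2)/2$. By the law of large numbers and (8),
$$f(w,x)\to\tfrac12\sqrt{\mathsf T}\,x^T\theta,\qquad\operatorname{tr}\Sigma_c(w)\to\tfrac n2(1+\theta^TA_c\theta).$$
So the ratios (4) tend to those in (14), and the limiting errors are opposite on antipodal inputs.

For all but a fraction $o_P(1)$ of the neurons, exactly one indicator in each antipodal pair equals $1$. For those neurons, the sum in (15) tends uniformly to $\sqrt{\mathsf T}\,\frac n{4\mathsf T}A_c(\theta-\theta_c^*)$. For the others it stays bounded in probability. Hence local steps preserve the claim. So does the mixing step, which is linear in the updates. This proves the claim by induction.

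The network loss therefore tends to $n/4$ times the quadratic loss. Finally, the quadratic iteration is a consistent one-step discretization of the smooth system (7), (14), with step $hn/(4\mathsf T)$. It converges on $[0,\tau_2]$ as $h\to0$. □

### D.2 Proof of Theorem 3

Let group $\mathsf B$ have two clients. Let group $\mathsf A$ have the largest even number of clients not exceeding $N-3$. One further client is the *clock*, and a remaining client, if any, has zero loss. For $j\in\{\mathsf A,\mathsf B\}$, let $\beta_j$ be $\gamma$ times the fraction of clients in group $j$.

Put $b=1$ for the first statement of the theorem and $b=\frac12$ for the second. In both cases $\beta_{\mathsf A}b>4$.

**The target schedule.** Appendix C.3 gives an explosive system for the two groups, which we call the *core*. Its one-period map on gradients has spectral radius above $1$, so we may move its ratios into $(0,b)$. Choose targets and a time $\tau_2$ such that, starting from zero,
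$$\mathcal L_{\rm core}(\tau_2)>4R\,\mathcal L_{\rm core}(0)>0.\tag{16}$$
By Grönwall's inequality, (16) survives any change of the schedules that is small in $L^1[0,\tau_2]$.

Define
$$\lambda(B,P)=\frac{1+B^2}{2+B^2+P^2}.$$
Choose $Y\ge0$ such that $\lambda(Y,0)$ exceeds all ratios in the schedule. For $b=\frac12$ we take $Y=0$. After a small $L^1$ change, the schedules have the form $\lambda(Y,P_j^\circ(\tau))$, with $P_j^\circ$ continuous and $P_j^\circ(0)=0$. Put
$$\Psi_j(P)=P+\beta_j\,\frac{P+P^3/3}{1+Y^2},$$
which is an increasing bijection of $\mathbb R$. By the Weierstrass theorem in the variable $e^{-\tau}$, after one more small change we may assume that
$$\Psi_j(P_j^\circ(\tau))=\sum_{i=1}^Ic_{ji}(1-e^{-i\tau}).\tag{17}$$

**The losses.** Let $\epsilon>0$ be small. Multiply the core targets by $\epsilon$, and add the following terms on new coordinates.

- *Clock.* On a block $\mathbb R^I$, the clock client has Hessian $\operatorname{diag}\big(2i/(1+\gamma/N)\big)_{i\le I}$ and a target proportional to $\epsilon\mathbf 1$. If it acted alone on this block with ratio $\frac12$, the global model there would equal $\epsilon\iota\,(1-e^{-i\tau})_{i\le I}$ for a constant $\iota>0$. Choose the target so small that the initial clock loss is at most $\epsilon^2\mathcal L_{\rm core}(0)$. Put $v_j=(c_{ji})_i/\iota$.
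- *Sensors.* Each client of group $j$ has the additional loss $\frac12(z_j^T\theta)^2$. Here $z_j=\epsilon^{-1}v_j+\epsilon^{-2}e_j$, and $e_j$ is a new coordinate.
- *Offsets.* Each client of group $j$ has the additional loss $\frac12(\epsilon^{-2}e_j'^T\theta\mp Y)^2$ on another new coordinate $e_j'$. Half of the group takes each sign.

By symmetry and uniqueness of solutions, the two halves of a group have equal ratios and opposite offset coordinates. So $\bar g$ and $\theta_u$ vanish on the offset coordinates.

**The limit $\epsilon\to0$.** For $c$ in group $j$, set
$$P_j=z_j^T\theta_u,\qquad\pi_j=\epsilon^{-4}z_j^T\theta_c,\qquad B_j=\pm\epsilon^{-2}e_j'^T\theta_c,\qquad\Phi_j=-\frac\gamma{N\epsilon}\,v_j^Tg_{\rm clock}.$$
The fast variables are $\pi_j$ and $B_j$. The slow variables are the $P_j$, together with $\epsilon^{-1}$ times the following: the core coordinates of the two groups and of $\theta_u$, and the clock coordinates of the clock client and of $\theta_u$.

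These variables form a closed system whose right-hand sides are smooth in the variables and in $\epsilon$. Substituting in (7) and (14) gives
$$\begin{aligned}\dot P_j&=\Phi_j-\beta_j\pi_j+O(\epsilon^2),\\\epsilon^4\dot\pi_j&=-\lambda_j\pi_j+(1-\lambda_j)(\Phi_j-\beta_j\pi_j)+O(\epsilon^2),\\\epsilon^4\dot B_j&=-\lambda_j(B_j-Y),\end{aligned}$$
with $\lambda_j=\lambda(B_j,P_j)+O(\epsilon^2)$ and $\lambda_{\rm clock}=\frac12+O(\epsilon^2)$. The error terms are uniform on compact sets.

The rescaled core follows (7) with the ratios $\lambda_j$. A sensor's gradient has clock component $\epsilon^3\pi_jv_j$, so it perturbs the rescaled clock equations by only $O(\epsilon^2)$.

For frozen slow variables, we have $\lambda(B,P)\ge1/(2+P^2)$. The fast system is triangular, so it has a globally asymptotically stable equilibrium with Hurwitz Jacobian. At this equilibrium,
$$B_j=Y,\qquad\pi_j=\frac{1-\lambda_j}{\lambda_j}\,\dot P_j=\frac{1+P_j^2}{1+Y^2}\,\dot P_j .$$
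The reduced equation for $P_j$ is therefore $\Psi_j'(P_j)\dot P_j=\Phi_j$. In the reduced system the clock acts alone with ratio $\frac12$, so $\int_0^\tau\Phi_j$ is the right-hand side of (17). Hence $P_j=P_j^\circ$, and the reduced core follows the target schedule. By the Fact in Appendix C.1, with small parameter $\epsilon^4$, the true solution converges to the reduced one.

**The loss.** If $Y=0$, take $\tau_1=0$. Otherwise take $\tau_1\in(0,\tau_2)$ so small that $\mathcal L_{\rm core}(\tau_1)\le2\mathcal L_{\rm core}(0)$.

At time $\tau_1$, the sensor losses are $O(\epsilon^8)$. The offset losses are zero if $Y=0$. Otherwise they are exponentially small in $\epsilon^{-4}$, because $\lambda_j$ is bounded below on $[\tau_1/2,\tau_1]$. The reduced clock loss is decreasing. Therefore
$$\mathcal L(\tau_1)\le(3+o(1))\,\epsilon^2\mathcal L_{\rm core}(0),\qquad\mathcal L(\tau_2)\ge(4R-o(1))\,\epsilon^2\mathcal L_{\rm core}(0),$$
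where the second bound is (16). For small $\epsilon$, Lemma 4 completes the proof. □
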